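# Optimal Transport Between Log-Concave Classes in Quasi-Polynomial Time: A Convex Control Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that optimal transport (OT) between well-conditioned log-concave distributions escapes the curse of dimensionality when the gradients of their log-densities can be queried. In dimension $d$ and for condition number $\kappa$, we compute the optimal map at a given point, and the Wasserstein distance, to absolute error $\varepsilon$ in time $\exp(O(\sqrt\kappa\,\log^2(d\kappa/\varepsilon)))$. No parametric, product or low-dimensional structure is assumed. In contrast, any method that sees only samples needs $2^{\Omega(d)}$ of them to estimate the map to inverse-polynomial error. Our approach rewrites the Monge–Ampère equation as a strongly convex stochastic control problem whose condition number does not depend on $d$. As consequences, we solve the multi-class Monge problem for such classes in quasi-polynomial time, and we approximate the Wasserstein distance between convex bodies of bounded covariance in subexponential time.

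## 1 Introduction

OT looks for the cheapest map that carries one distribution to another. In domain adaptation each distribution is a mixture of classes, and the map should carry every class to its counterpart. Rahbar et al. (2023) formalized this as the multi-class Monge problem and asked which geometric conditions on the classes make it tractable. Their scheme has two stages. The first identifies and pairs the classes through a sum-of-norms program. The second solves an ordinary Monge problem for each pair, and is left to a standard solver.

In high dimension the second stage is a serious obstacle. Standard solvers replace a distribution on $\mathbb R^d$ by a grid or a sample whose size is exponential in $d$. This happens even for log-concave classes, although sampling and integration for such distributions take polynomial time. We prove that the exponential cost can be avoided. The running time we obtain is quasi-polynomial, and we do not reach polynomial time in general.

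**Main idea:** The potential of the optimal map is the value function of a control problem in which one chooses the drift and the volatility of a particle. The dynamics are linear in these controls. When both distributions are log-concave, the cost is convex as well, and Caffarelli's contraction theorem bounds its condition number by $\kappa$. The resulting program has exponentially many variables, but a splitting method solves it in logarithmically many iterations. One entry of an iterate can be estimated from polynomially many entries of the previous iterate.

**Summary of contributions:**

i. In Section 2 we express OT between log-concave classes as a convex program with a dimension-free condition number.

ii. In Section 3 we state our main result, a quasi-polynomial algorithm for the optimal map, and apply it to Wasserstein distances and the association of classes.

iii. We give a subexponential algorithm for the distance between log-concave distributions on convex bodies, with no assumption on their condition number.

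iv. We prove that sample-based methods cannot match the guarantee for the map, whatever their running time.

v. In Section 4 we develop the proximal-projection scheme behind these results.

### 1.1 Relation to Literature

**Class-based OT:** Recovery guarantees for regularized discrete plans are given by Rahbar et al. (2023) and Maunu (2025). Finding hidden Gaussian classes is studied by Liu and Li (2022) and Carpentier and Verzelen (2026). Transport between mixtures usually relies on a closed formula for each pair of components, as in Delon and Desolneux (2020). We take the classes as given, and compute their association and the maps between them when no formula exists.

**High-dimensional OT:** Minimax rates for estimating the map from samples deteriorate with $d$ (Hütter and Rigollet, 2021). Vacher et al. (2021) obtain dimension-free exponents for the distance, but need smoothness growing with $d$, and their constants may be exponential. The heat-flow map of Kim and Milman (2012) and the sequential couplings of Beigi et al. (2025) avoid grids, but are not optimal in general. We know of no earlier algorithm that reaches inverse-polynomial error for our class in time $2^{o(d)}$.

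**Computational aspects:** Several of our ingredients are known.

- The Bellman form of Monge–Ampère equations goes back to Gaveau (1977) and Krylov (1987). Feng and Jensen (2017) use it on grids.
- In continuous time, our optimal particle is the Hessian diffusion studied by Kolesnikov (2014), also called mirror Langevin diffusion.
- We use the mollification argument of Krylov (2000) and the monotonicity argument of Peng and Wu (1999).
- The splitting method is that of Lions and Mercier (1979), with the rate of Giselsson and Boyd (2017). Rockafellar and Wets (1991) applied splitting to scenario trees.
- Recursive sampling of iterates appears in Kearns et al. (2002), in E et al. (2019) and, for multistage convex programs, in Zhang and Jaillet (2025).

Our contribution is to show that OT yields a uniformly well-conditioned program of this kind, with a discretization error polynomial in $d$.

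## 2 Problem Formulation and Control-Based Optimal Transport

### 2.1 Problem Formulation

We write $|\cdot|$ for the Euclidean and Frobenius norms, $f^*$ for the convex conjugate, and $\operatorname{sym}A=(A+A^\top)/2$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

Let $\mu=e^{-V}dx$ and $\nu=e^{-W}dy$ be probability measures on $\mathbb R^d$ with finite second moments. By Brenier (1991), the map $T$ minimizing $\int|T(x)-x|^2d\mu$ subject to $T\sharp\mu=\nu$ is the unique gradient $\nabla\varphi$ of a convex function that pushes $\mu$ to $\nu$. Its inverse is $\nabla\varphi^*$. The minimal cost is $\mathsf W_2^2(\mu,\nu)$.

**Definition 1** (after Rahbar et al., 2023). A *$K$-class structure* consists of source classes $\mu_1,\dots,\mu_K$, target classes $\nu_1,\dots,\nu_K$ and a permutation $\pi$. Its *Monge solution* sends a point $x$ of class $\alpha$ to $T_\alpha(x)$, where $T_\alpha$ is the optimal map from $\mu_\alpha$ to $\nu_{\pi(\alpha)}$.

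**Definition 2.** The measure $e^{-V}dx$ is *$\kappa$-conditioned* if $V\in C^2$ and $aI\preceq\nabla^2V\preceq\kappa aI$ for a known scale $a>0$.

An algorithm receives a point $x$ and an accuracy $\varepsilon$, and may query $\nabla V$ and $\nabla W$. We count queries and real arithmetic operations, charging $O(d^3)$ for a symmetric eigendecomposition. The *size* of an instance is an integer
$$P\ge\max\{2,\ d,\ \kappa,\ 1/\varepsilon,\ |x|,\ |\nabla V(0)|,\ |\nabla W(0)|\}$$
such that both scales lie in $[1/P,P]$.

### 2.2 Optimal Transport as Convex Control

Let $\mu,\nu$ be $\kappa$-conditioned and put $L=\sqrt\kappa$. Dilating either domain preserves gradients of convex functions. After replacing $P$ by $P^C$, we may therefore assume
$$L^{-1}I\preceq\nabla^2V,\ \nabla^2W\preceq LI. \tag{2.1}$$

Caffarelli's theorem states that $T$ is $\sqrt{A/B}$-Lipschitz if $\nabla^2V\preceq AI$ and $\nabla^2W\succeq BI$ (Caffarelli, 2000; see Chewi and Pooladian, 2023, for this form). Applied in both directions, it shows that $T$ is bi-Lipschitz and that, almost everywhere,
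$$L^{-1}I\preceq\nabla^2\varphi,\ \nabla^2\varphi^*\preceq LI. \tag{2.2}$$
The change of variables formula gives $\mathcal M[\varphi]=0$ almost everywhere, where
$$\mathcal M[u]=\log\det\nabla^2u-W(\nabla u)+V. \tag{2.3}$$
We use no further regularity of $\varphi$, and we normalize $\varphi(0)=0$.

**The running cost:** Let $\psi(s)=-\log(s^2/2)-1$ on $[\sqrt{2/L},\sqrt{2L}]$. Outside this interval, continue $\psi$ by its second-order Taylor polynomial at the nearer endpoint. Then $L^{-1}\le\psi''\le L$. For $z=(X,b,S)$, with $X,b\in\mathbb R^d$ and $S$ a symmetric matrix, set
$$\ell(z)=V(X)+W^*(b)+\Psi(S),\qquad \Psi(S)=\operatorname{tr}\psi(S).$$
The trace of a convex function of a symmetric matrix is convex. Hence $\Psi$, like $V$ and $W^*$, is $L^{-1}$-strongly convex with an $L$-Lipschitz gradient. By a standard inequality (Nesterov, 2004, Theorem 2.1.12), differences between any two points satisfy
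$$\langle\Delta z,\Delta\nabla\ell\rangle\ge\frac{|\Delta z|^2+|\Delta\nabla\ell|^2}{L+L^{-1}}. \tag{2.4}$$

**Proposition 1.** *If $H=\nabla^2u(X)$ satisfies $L^{-1}I\preceq H\preceq LI$, then*
$$\mathcal M[u](X)=\min_{b,S}\Big\{\ell(X,b,S)-\langle b,\nabla u(X)\rangle+\tfrac12\operatorname{tr}(S^2H)\Big\}.$$
*The minimum is attained at $b=\nabla W(\nabla u(X))$ and $S=(2H^{-1})^{1/2}$.*

*Proof.* Minimizing over $b$ gives $-W(\nabla u)$ by conjugacy. The function $\Psi(S)+\frac12|H^{1/2}S|^2$ is convex. The stated $S$ has its spectrum in $[\sqrt{2/L},\sqrt{2L}]$, so the gradient there is $-2S^{-1}+\operatorname{sym}(HS)=0$. The value there is $\log\det H$. ∎

**The convex program:** Fix a step $h\le1$ and a horizon $\tau=Nh\ge1$. Let $\xi_1,\dots,\xi_N$ be independent and uniform on $\{\pm1\}^d$, and let $\mathbb E_k$ denote expectation given $\xi_1,\dots,\xi_k$.

Let $\mathcal H$ be the space of sequences $z=(z_k)_{0\le k<N}$ in which $z_k=(X_k,b_k,S_k)$ is a function of $\xi_1,\dots,\xi_k$. It is a finite-dimensional Hilbert space with $\|z\|^2=h\sum_k\mathbb E|z_k|^2$. Call $z$ *feasible from $x$* if
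$$X_0=x,\qquad X_{k+1}=X_k-hb_k+\sqrt h\,S_k\xi_{k+1}\quad(0\le k<N), \tag{2.5}$$
where the last equation defines $X_N$. For a differentiable convex terminal cost $g$, consider
$$U_g(x)=\min_{z\text{ feasible from }x}\ \mathbb E\Big[h\sum_{k<N}\ell(z_k)+g(X_N)\Big]. \tag{2.6}$$
The constraints are affine and the objective is strongly convex. Our algorithm uses $g_0(X)=\frac p2|X|^2$, where $p\in(1,2)$ solves $p^2=1+ph$. We denote the corresponding minimizer by $z^*$.

## 3 Main Theoretical Results

**Running time:** Put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

**Theorem 3.1.** *Let $\mu,\nu$ be $\kappa$-conditioned. For every $x$ and $\varepsilon$, a randomized algorithm returns $\hat y$ with $\mathbb E|\hat y-T(x)|^2\le\varepsilon^2$. It stores $P^{O(1)}$ numbers and runs in time*
$$P^{O(1+\log P/\log(1/q))}\le\exp\big(O(\sqrt\kappa\,\log^2P)\big).$$
*The gradients may be replaced by randomized subroutines whose root-mean-square error at each $y$ is at most $P^{-C}(1+|y|)$.*

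The proof is in Appendix B. For bounded $\kappa$ and $P=d^{O(1)}$, the time is $d^{O(\log d)}$. It is polynomial when $\kappa\le1+P^{-c}$. Appendix E shows that $\kappa$ may be measured after a separate linear preconditioning of each distribution, so that every Gaussian has $\kappa=1$.

**Class recovery:** Following Rahbar et al. (2023), call a matrix $D$ *$\delta$-strongly cyclically monotone* if every simple cycle $\alpha_1,\dots,\alpha_k,\alpha_{k+1}=\alpha_1$ with $k>1$ satisfies
$$\sum_lD_{\alpha_l\alpha_{l+1}}>\sum_lD_{\alpha_l\alpha_l}+k\delta.$$

**Corollary 3.2.** *Each of the following takes time $\exp(O(\sqrt\kappa\log^2P))$ and succeeds with probability at least $1-1/P$.*

1. *Computing $\mathsf W_2(\mu,\nu)$ to within $\varepsilon$ for $\kappa$-conditioned $\mu,\nu$.*
2. *Recovering $\pi$, and evaluating the Monge solution at a given point to within $\varepsilon$, for a structure with $\kappa$-conditioned classes. Here we assume that $D_{\alpha\beta}=\mathsf W_2^2(\mu_\alpha,\nu_{\pi(\beta)})$ is $\delta$-strongly cyclically monotone and that $P\ge K,1/\delta$.*

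The classes need not be separated in space. They may differ in shape alone.

**Classes with bounded supports:** Call $\mu$ a *convex class* if its density is proportional to $e^{-F}$ on a convex body $\Omega$, where $F$ is convex and $P$-Lipschitz. We require that $\Omega$ lie in the ball of radius $P$ about the origin and contain a known ball of radius $1/P$. The algorithm can evaluate $F$ and test membership in $\Omega$.

**Theorem 3.3.** *Let $\mu,\nu$ be convex classes with covariance matrices at most $I$. Let $\varepsilon\le1$ and $P\ge\max\{2,d,1/\varepsilon\}$. Then $\mathsf W_2(\mu,\nu)$ can be computed to within $\varepsilon$, with probability at least $2/3$, in time*
$$\exp\big(O(d^{3/4}\varepsilon^{-3/2}\log^{5/2}P)\big).$$

**Samples are not enough:** Query access is essential in Theorem 3.1.

**Theorem 3.4.** *Let $\mu=N(0,I_d)$ and $2\le k\le d$. For every estimator $\hat T$ that uses at most $2^{k-2}$ samples of $\nu$, there is a $\nu$ with $\frac12I\preceq\nabla^2W\preceq2I$ and $\nabla W(0)=0$ such that*
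$$\mathbb E\|\hat T-T\|_{L^2(\mu)}\ge c\sqrt d\,k^{-5}.$$

Thus constant error requires $2^{\Omega(d^{1/10})}$ samples, and error $d^{-5}$ requires $2^{\Omega(d)}$. This applies to every regularized Kantorovich program built on samples.

**Deterministic guarantee:** Theorem 3.1 rests on the fact that the first optimal control in (2.6) reveals the transport map.

**Theorem 3.5.** *Assume (2.1). If $h\le P^{-C}$, then*
$$|\nabla W^*(b_0^*)-T(x)|\le P^C\tau\big(h^{1/6}+h^{-1/2}e^{-\tau/(8L)}\big).$$

The proof is in Appendix A. It remains to compute $b_0^*$ without writing down an element of $\mathcal H$.

## 4 Stochastic Recursive Algorithms

### 4.1 Proximal-Projection Scheme

**The nonlinear term:** For a convex function $f$, let $\operatorname{prox}_f(w)$ minimize $f(z)+\frac12|z-w|^2$, and put $\mathcal R_f=2\operatorname{prox}_f-I$. Then $\mathcal R_\ell(z+\nabla\ell(z))=z-\nabla\ell(z)$. By (2.4),
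$$|\Delta z-\Delta\nabla\ell|^2\le\frac{L+L^{-1}-2}{L+L^{-1}+2}\,|\Delta z+\Delta\nabla\ell|^2=q^2|\Delta z+\Delta\nabla\ell|^2.$$
So $\mathcal R_\ell$ is a $q$-contraction. Applied at each time and on each history, it is also a $q$-contraction of $\mathcal H$.

**The constraints:** Let $\Pi(\bar z)$ minimize $\frac12\|z-\bar z\|^2+\mathbb Eg_0(X_N)$ over all $z$ feasible from $x$. This is the proximal operator of a closed convex function on $\mathcal H$, so $2\Pi-I$ is nonexpansive.

Optimality of $z^*$ means that $\Pi(z^*-\nabla\ell(z^*))=z^*$. Therefore
$$w^*=z^*+\nabla\ell(z^*)$$
is the fixed point of the $q$-contraction $(2\Pi-I)\mathcal R_\ell$. Moreover, $\nabla\ell(z^*)=(w^*-\mathcal R_\ell w^*)/2$.

**Our proposed method:** Start from $w^0=0$ and iterate
$$\bar z^j=\hat{\mathcal R}_j(w^j),\qquad w^{j+1}=2\hat\Pi_j(\bar z^j)-\bar z^j. \tag{4.1}$$
The operators $\hat{\mathcal R}_j$ and $\hat\Pi_j$ are the approximations of Section 4.2, with tolerance $\zeta$ and batch size $B$. Each has its own independent random seed. The seeds are drawn once and reused in every evaluation, so that, given the seeds, each $w^j$ is a fixed element of $\mathcal H$.

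After $J$ iterations, the output $\hat y$ is the $b$-component of $(w^J_0-\bar z^J_0)/2$.

**Convergence analysis:**

**Theorem 4.1.** *Suppose $h^{-1},\tau\le P^{C_0}$ and $0<\zeta\le1/(10L)$. There is a constant $C$, depending only on $C_0$, such that $B\ge P^C\zeta^{-2}$ implies*
$$\big(\mathbb E|\hat y-\nabla W^*(b_0^*)|^2\big)^{1/2}\le P^C(q^J+\zeta).$$
*The output can be computed in time $(NB+1)^JP^C\log(1/\zeta)$.*

The proof is in Appendix B.

### 4.2 Proximal Operators for the Control Program

By Moreau's identity, $\mathcal R_\ell=(\mathcal R_V,-\mathcal R_W,\mathcal R_\Psi)$, so $W^*$ is never evaluated. The map $\operatorname{prox}_\Psi$ acts on each eigenvalue $w$ by solving $s+\psi'(s)=w$, which is a linear or quadratic equation.

For $\operatorname{prox}_V(w)$ and $\operatorname{prox}_W(w)$, run gradient descent from the origin with step $1/(1+L)$. It contracts by a factor $1-1/L$, and its limit has norm at most $|w|+P$. After $O(L\log(P/\zeta))$ steps we obtain $\hat{\mathcal R}$ such that, for every $w$,
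$$\mathbb E|\hat{\mathcal R}(w)-\mathcal R_\ell(w)|^2\le\zeta^2(1+|w|)^2. \tag{4.2}$$
The same contraction gives (4.2) when each step uses an independently seeded gradient with root-mean-square error $\zeta P^{-C}(1+|y|)$.

The operator $\Pi$ has a closed form.

**Theorem 4.2.** *For $\bar z=(\bar X,\bar b,\bar S)\in\mathcal H$, define*
$$G_k=h\sum_{l=k}^{N-1}p^{-2(l-k)}\big(\bar X_l+\bar b_l/p\big),$$
$$m_k=\mathbb E_kG_{k+1},\qquad M_k=h^{-1/2}\operatorname{sym}\mathbb E_k[G_{k+1}\xi_{k+1}^\top].$$
*Then $\Pi(\bar z)$ is obtained by running (2.5) with*
$$b_k=\frac{\bar b_k+pX_k-m_k}{p^2},\qquad S_k=\frac{\bar S_k+M_k}{1+p}. \tag{4.3}$$

The proof is in Appendix B. To define $\hat\Pi$, draw $B$ independent noise paths $\omega^1,\dots,\omega^B$. In $m_k$ and $M_k$, replace $\mathbb E_k$ by
$$\hat{\mathbb E}_kf=\frac1B\sum_{i=1}^Bf(\xi_1,\dots,\xi_k,\omega^i_{k+1},\dots,\omega^i_N). \tag{4.4}$$
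This average depends only on $\xi_1,\dots,\xi_k$, so $\hat\Pi$ maps $\mathcal H$ to itself.

## 5 Conclusion

For well-conditioned log-concave classes with query access, the association of the classes and the optimal maps between them can be computed in quasi-polynomial time. Samples alone require exponential resources. The exponents in our bound are large, and we make no claim of practical efficiency. It remains open whether polynomial time is possible for fixed $\kappa$, and whether the exponential dependence on $\sqrt\kappa$ is necessary.

## A Proof of Theorem 3.5

We first show that (2.6) with the unknown terminal cost $\varphi$ has value close to $\varphi$. We then show that the terminal cost has little influence on the first control.

### A.1 A Priori Bounds

**Lemma A.1.** *We have $|\ell(0)|,|\nabla\ell(0)|,|T(0)|\le P^C$. Let $g\in\{\varphi,g_0\}$ and $|x'|\le P+1$. Every $z$ feasible from $x'$ has cost at least $\|z\|^2/(4L)-P^C\tau$. The minimizer satisfies $\|z\|^2\le P^C\tau$ and $|S_k|\le P^C$.*

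*Proof.* By (2.1), $V-V(0)$ lies between two explicit quadratics. Since $e^{-V}$ integrates to one, $|V(0)|\le P^C$. The same holds for $W$, whose minimizer $\nabla W^*(0)$ has norm at most $LP$. Together with the definition of $\psi$, this bounds $\ell(0)$ and $\nabla\ell(0)$.

For $X\sim\mu$, integration by parts gives
$$d=\mathbb E\langle X,\nabla V(X)\rangle\ge\mathbb E|X|^2/L-P\,\mathbb E|X|.$$
So $\mu$, and likewise $\nu$, has second moment at most $P^C$. Hence $|T(0)|\le\mathbb E|T(X)|+L\,\mathbb E|X|\le P^C$.

Strong convexity now gives $\ell(z)\ge|z|^2/(4L)-P^C$ and $g\ge-P^C$, which proves the lower bound on the cost. The control $b=0$, $S=0$ costs at most $P^C\tau$, which bounds the norm of the minimizer.

Finally, the optimal remaining cost $u_{k+1}$ from time $k+1$ is a convex function of the state. Every history has positive probability, so the optimal $(b_k,S_k)$ minimizes
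$$h\ell(X_k,b,S)+\mathbb E_ku_{k+1}(X_k-hb+\sqrt hS\xi_{k+1}).$$
By Jensen's inequality, the second term is smallest at $S=0$. Thus $\Psi(S_k)\le\Psi(0)$, and so $|S_k|\le2L|\nabla\Psi(0)|\le P^C$. ∎

### A.2 Smooth Barriers

Mollifying $\varphi$ gives an approximate subsolution of $\mathcal M[u]=0$. Mollifying its conjugate gives an approximate supersolution. This spares us any estimate on third derivatives of $\varphi$.

**Lemma A.2.** *Let $r>0$ and $\eta=Ldr^2/2$. There are smooth functions $f_+,f_-$ with*
$$|f_\pm-\varphi|\le\eta,\qquad\mathcal M[f_+]\ge-\eta,\qquad\mathcal M[f_-]\le\eta.$$
*Their Hessians lie between $L^{-1}I$ and $LI$, and are $(L^4/r)$-Lipschitz in operator norm.*

*Proof.* Let $Z\sim N(0,I)$ and $f_+(x)=\mathbb E\varphi(x+rZ)$. By (2.2), $0\le f_+-\varphi\le\eta$ and the Hessian bounds hold. For a unit vector $e$,
$$\partial_e\nabla^2f_+(x)=r^{-1}\mathbb E[\langle Z,e\rangle\nabla^2\varphi(x+rZ)],$$
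which has operator norm at most $L/r$. Concavity of $\log\det$, the equation $\mathcal M[\varphi]=0$ and convexity of $W$ give
$$\log\det\nabla^2f_+(x)\ge\mathbb E\big[W(\nabla\varphi(x+rZ))-V(x+rZ)\big]\ge W(\nabla f_+(x))-V(x)-\eta.$$

Now exchange the two domains. The function $v(y)=\mathbb E\varphi^*(y+rZ)$ satisfies the same estimates, and
$$\log\det\nabla^2v(y)\ge V(\nabla v(y))-W(y)-\eta.$$
Put $f_-=v^*$. At $y=\nabla f_-(x)$ we have $\nabla v(y)=x$ and $\nabla^2f_-(x)=\nabla^2v(y)^{-1}$. The last display therefore reads $\mathcal M[f_-]\le\eta$.

Conjugation preserves uniform distances, so $|f_--\varphi|\le\eta$. The map $x\mapsto y$ is $L$-Lipschitz, and inversion is $L^2$-Lipschitz on matrices at least $L^{-1}I$. This gives the constant $L^4/r$. ∎

**Lemma A.3.** *If $h\le P^{-C}$ and $|x'|\le P+1$, then $|U_\varphi(x')-\varphi(x')|\le P^C\tau h^{1/3}$.*

*Proof.* Take $r=h^{1/6}$, so that $\eta\le P^Ch^{1/3}$. Let $f=f_\pm$ and $|S|\le P^C$. Expand first in $-hb$ and then in $\sqrt hS\xi$. Since $\mathbb E\xi=0$, $\mathbb E\xi\xi^\top=I$ and $|\xi|=\sqrt d$,
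$$\mathbb Ef(X-hb+\sqrt hS\xi)=f(X)-h\langle b,\nabla f(X)\rangle+\tfrac h2\operatorname{tr}(S^2\nabla^2f(X))+\mathcal E,$$
where
$$|\mathcal E|\le\tfrac L2h^2|b|^2+Lh^{3/2}|b||S|+\tfrac{L^4}{6r}h^{3/2}\sqrt d\,|S|^3\le P^Ch^{4/3}(1+|b|^2).$$

For the lower bound, let $z$ attain $U_\varphi(x')$. Proposition 1 and Lemma A.2 give
$$h\ell(z_k)+\mathbb E_kf_+(X_{k+1})-f_+(X_k)\ge-P^Ch^{4/3}(1+|b_k|^2).$$
Summing expectations yields $U_\varphi(x')\ge\varphi(x')-P^Ch^{1/3}(\tau+\|z\|^2)$. Lemma A.1 bounds $\|z\|^2$ by $P^C\tau$.

For the upper bound, run (2.5) with
$$b_k=\nabla W(\nabla f_-(X_k)),\qquad S_k=\big(2\nabla^2f_-(X_k)^{-1}\big)^{1/2}.$$
Here $|S_k|^2\le2Ld$, and these controls attain the minimum in Proposition 1. The same summation shows that this process $z$ costs at most
$$\varphi(x')+P^Ch^{1/3}(\tau+\|z\|^2).$$
By Lemma A.1 it costs at least $\|z\|^2/(4L)-P^C\tau$. For $h$ small enough that the coefficient $P^Ch^{1/3}$ is at most $1/(8L)$, comparing the two gives $\|z\|^2\le P^C\tau$. The upper bound follows. ∎

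### A.3 Optimality Conditions

For a minimizer $z$ of (2.6), define
$$Y_N=\nabla g(X_N),\qquad Y_k=\mathbb E_kY_{k+1}+h\nabla V(X_k). \tag{A.1}$$
Changing $(b_k,S_k)$ alone shifts all later states by the same vector. The first-order conditions, which are necessary and sufficient, are therefore
$$\nabla W^*(b_k)=\mathbb E_kY_{k+1},\qquad\nabla\Psi(S_k)=-h^{-1/2}\operatorname{sym}\mathbb E_k[Y_{k+1}\xi_{k+1}^\top]. \tag{A.2}$$

Let $\Delta z$ be the difference of two feasible processes, possibly with different starting points. Substituting (2.5), (A.1) and (A.2) gives
$$\mathbb E\langle Y_{k+1},\Delta X_{k+1}\rangle=\mathbb E\langle Y_k,\Delta X_k\rangle-h\,\mathbb E\langle\nabla\ell(z_k),\Delta z_k\rangle. \tag{A.3}$$
Summing over $k$ and using convexity of $\ell$ and $g$, we obtain
$$U_g(x')\ge U_g(x)+\langle Y_0,x'-x\rangle. \tag{A.4}$$

### A.4 Combining Bounds

Let $(z',Y')$ correspond to $g=\varphi$ and $(z^*,Y^*)$ to $g=g_0$, both started at $x$. For a unit vector $e$ and $t=h^{1/6}$, (A.4) and Lemma A.3 give
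$$t\langle Y_0',e\rangle\le U_\varphi(x+te)-U_\varphi(x)\le t\langle T(x),e\rangle+Lt^2/2+P^C\tau h^{1/3}.$$
Hence
$$|Y_0'-T(x)|\le P^C\tau h^{1/6}. \tag{A.5}$$

Now let $\Delta$ denote differences between the two solutions, and put
$$\Phi_k=-\mathbb E\langle\Delta Y_k,\Delta X_k\rangle,\qquad\Gamma_k=\mathbb E\langle\Delta\nabla\ell(z_k),\Delta z_k\rangle.$$
We have $\Phi_0=0$. Subtracting the two instances of (A.3) gives $\Phi_{k+1}=\Phi_k+h\Gamma_k$. In particular,
$$\Phi_N\le L\|\Delta z\|^2\le P^C\tau.$$

For $k<N$ we have $Y_k=\nabla W^*(b_k)+h\nabla V(X_k)$, so $|\Delta Y_k|^2\le2|\Delta\nabla\ell(z_k)|^2$. By (2.4),
$$\Phi_k\le\tfrac12\mathbb E\big(|\Delta X_k|^2+|\Delta Y_k|^2\big)\le2L\Gamma_k.$$
It follows that $\Phi_{k+1}\ge(1+\frac h{2L})\Phi_k$ and that $\Phi_1=h\Gamma_0\ge h|\Delta Y_0|^2/(4L)$. Therefore
$$|Y_0^*-Y_0'|^2\le P^C\tau h^{-1}e^{-\tau/(4L)}. \tag{A.6}$$

Finally, $|Y_0^*-\nabla W^*(b_0^*)|=h|\nabla V(x)|\le P^Ch$. Together with (A.5) and (A.6), this proves the theorem. ∎

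## B Proofs for the Algorithm

### B.1 Proof of Theorem 4.2

The problem defining $\Pi(\bar z)$ has the optimality conditions (A.1) and (A.2), with $\nabla\ell(z_k)$ replaced by $z_k-\bar z_k$. Define $z$ by (4.3) and put $Y_k=pX_k-\mathbb E_kG_k$. Then $Y_N=\nabla g_0(X_N)$. Using $p^2=1+ph$, we find
$$\mathbb E_kY_{k+1}=p(X_k-hb_k)-m_k=b_k-\bar b_k,$$
$$h^{-1/2}\operatorname{sym}\mathbb E_k[Y_{k+1}\xi_{k+1}^\top]=pS_k-M_k=-(S_k-\bar S_k),$$
$$\mathbb E_kY_{k+1}+h(X_k-\bar X_k)=(p^{-1}+h)X_k-h(\bar X_k+\bar b_k/p)-p^{-2}m_k=Y_k.$$
These are the required conditions. ∎

### B.2 Proof of Theorem 4.1

Constants in this subsection may depend on $C_0$.

**Sampling error:** Fix $\bar z\in\mathcal H$. By Cauchy–Schwarz, $\mathbb E|G_k|^2\le2\tau\|\bar z\|^2$. Given $\xi_1,\dots,\xi_k$, the terms of (4.4) are independent with mean $\mathbb E_kf$. Averaging over both $\xi$ and $\omega$ gives
$$\mathbb E|\hat m_k-m_k|^2\le\frac{2\tau\|\bar z\|^2}B,\qquad\mathbb E|\hat M_k-M_k|^2\le\frac{2d\tau\|\bar z\|^2}{hB}.$$
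By (4.3), the difference between the approximate and exact states starts at zero and satisfies
$$\Delta X_{k+1}=p^{-2}\Delta X_k+hp^{-2}\Delta m_k+\frac{\sqrt h}{1+p}\Delta M_k\xi_{k+1}.$$
Since $p>1$, these errors at most add in $L^2$ over the $N\le P^C$ steps. Formula (4.3) then bounds the errors in the controls. Hence
$$\mathbb E\|\hat\Pi(\bar z)-\Pi(\bar z)\|^2\le P^C\|\bar z\|^2/B\le\zeta^2\|\bar z\|^2. \tag{B.1}$$

**Contraction:** For a random element of $\mathcal H$, write $\|w\|_2=(\mathbb E\|w\|^2)^{1/2}$, where the expectation is over the seeds. Put
$$e_j=\|w^j-w^*\|_2,\qquad A=\sqrt\tau+\|w^*\|+\|\mathcal R_\ell w^*\|.$$
Lemma A.1 gives $A\le P^C$. The seed of $\hat{\mathcal R}_j$ is independent of $w^j$, so (4.2) yields
$$\|\bar z^j-\mathcal R_\ell w^*\|_2\le qe_j+\zeta(A+e_j). \tag{B.2}$$
In particular, $\|\bar z^j\|_2\le2(A+e_j)$. The seed of $\hat\Pi_j$ is independent of $\bar z^j$. By (B.1) and the nonexpansiveness of $2\Pi-I$,
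$$e_{j+1}\le qe_j+5\zeta(A+e_j).$$

We have $e_0\le A$ and $10\zeta\le1/L\le1-q$. Induction gives $e_j\le A$ for all $j$, and then $e_J\le A(q^J+10L\zeta)$. Using (B.2) once more,
$$\big\|\tfrac12(w^J-\bar z^J)-\nabla\ell(z^*)\big\|_2\le A(q^J+11L\zeta).$$
Every $w\in\mathcal H$ satisfies $|w_0|\le h^{-1/2}\|w\|$. This proves the error bound.

**Cost:** To evaluate $w^{j+1}$ along one noise path, it suffices to know $w^j$ along that path and along the $NB$ spliced paths in (4.4). We apply $\hat{\mathcal R}_j$ to these values, form $\hat m_k$ and $\hat M_k$, and run (4.3). The recursion ends at $w^0=0$.

The recursion tree has depth $J$ and branching number $NB+1$, and each node accounts for $P^C\log(1/\zeta)$ operations. The entry $w_0^J$ is the same on all paths, so one evaluation at the root suffices. ∎

### B.3 Proof of Theorem 3.1

Take $h=P^{-C_1}$ with $C_1$ an integer, and $\tau=\lceil8L\log(1/h)\rceil$. The bound in Theorem 3.5 is then at most $2P^C\tau h^{1/6}$. This is below $\varepsilon/2$ when $C_1$ is a large absolute constant.

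Next take $\zeta=P^{-C_2}$, and let $J\ge1$ be the least integer with $q^J\le\zeta$. For large $C_2$ and a suitable $B=P^{O(1)}$, the error in Theorem 4.1 is also below $\varepsilon/2$.

The running time is $P^{O(J)}$, where $J=O(1+\log P/\log(1/q))$ and $\log(1/q)\ge2/L$. Depth-first evaluation stores only the seeds and $P^{O(1)}$ numbers per level. Inexact gradients are covered by (4.2). ∎

## C Proofs of Corollary 3.2 and Theorem 3.3

### C.1 Proof of Corollary 3.2

The function $f(x)=|T(x)-x|$ is $P^C$-Lipschitz, with $f(0)\le P^C$ and $\|f\|_{L^2(\mu)}=\mathsf W_2(\mu,\nu)$. Fix $\zeta=P^{-C_3}$ with $C_3$ large.

In $(P/\zeta)^{O(1)}$ gradient steps, the Langevin algorithm samples a law within $\zeta$ of $\mu$ in $\mathsf W_2$ (Durmus and Moulines, 2019). Project its output onto a ball of radius $P^C/\zeta$ about the origin. By log-concavity, the fourth moment of $\mu$ is at most $P^C$. So for a suitable radius, the proj\-ected law $\tilde\mu$ is within $2\zeta$ of $\mu$. Thus $\|f\|_{L^2(\tilde\mu)}$ is within $P^C\zeta$ of $\mathsf W_2(\mu,\nu)$.

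The function $f$ is at most $P^C/\zeta$ on the support of $\tilde\mu$. By Chebyshev's inequality, its root mean square over $(P/\zeta)^{O(1)}$ samples is within $\zeta$ of $\|f\|_{L^2(\tilde\mu)}$ with probability at least $0.9$.

Replace each value of $T$ by the estimate of Theorem 3.1 with accuracy $\zeta$. By Markov's inequality, this changes the root mean square by at most $10\zeta$ with probability at least $0.99$. The median of $O(\log P)$ repetitions proves part 1.

For part 2, estimate all $K^2$ squared distances to within $\delta/3$ and solve the assignment problem. Any other permutation differs from $\pi$ by disjoint cycles. A cycle of length $k$ raises the true cost by more than $k\delta$, while the estimation errors on it total at most $2k\delta/3$. So the assignment is $\pi$. Theorem 3.1, applied with accuracy $\varepsilon/P$, then evaluates $T_\alpha(x)$ with the required probability. ∎

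### C.2 Proof of Theorem 3.3

We use three published results.

- A convex class can be sampled to total variation error $\eta$ in time polynomial in $P$ and $1/\eta$ (Lovász and Vempala, 2006).
- A log-concave measure with covariance at most $2I$ satisfies $\operatorname{Var}f\le\Lambda\,\mathbb E|\nabla f|^2$, where $\Lambda=C\log(2d)\ge1$ (Klartag, 2023).
- One has $\mathsf W_2(\sigma,\sigma')\le2\|\sigma'-\sigma\|_{\dot H^{-1}(\sigma)}$ (Peyre, 2018). If $\sigma$ satisfies the preceding inequality, this is at most $2\sqrt{\Lambda\,\chi^2(\sigma'\|\sigma)}$.

By sampling, find with probability at least $0.99$ a point $m$ with $|m|\le P$ that is within distance one of the mean of $\mu$. Put
$$t=\frac{\varepsilon^2}{100d},\qquad\lambda=\frac{\varepsilon}{50\Lambda\sqrt d},\qquad\rho(y)=e^{-\lambda|y-m|^2/2}.$$
Let $\mu'=\mu*N(0,tI)$, and let $\mu''$ be the probability measure proportional to $\rho\mu'$. Then $\mathsf W_2(\mu,\mu')\le\varepsilon/10$, and $\mu'$ is log-concave with covariance at most $2I$.

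Since $\rho^2$ is a decreasing function of $|y-m|^2$, the two are negatively correlated. Under $\mu'$, therefore,
$$\operatorname{Var}\rho\le\Lambda\lambda^2\,\mathbb E\big[|y-m|^2\rho^2\big]\le3\Lambda\lambda^2d\;\mathbb E\rho^2.$$
As $3\Lambda\lambda^2d\le1/2$, we obtain $\chi^2(\mu''\|\mu')\le6\Lambda\lambda^2d$. Hence $\mathsf W_2(\mu',\mu'')\le5\Lambda\lambda\sqrt d\le\varepsilon/10$.

Let $\mu_y$ be the probability measure proportional to $e^{-|x-y|^2/(2t)}\mu(dx)$. The potential $\tilde V$ of $\mu''$ satisfies
$$\nabla\tilde V(y)=\frac{y-\operatorname{mean}(\mu_y)}t+\lambda(y-m),\qquad\nabla^2\tilde V(y)=\Big(\lambda+\frac1t\Big)I-\frac{\operatorname{Cov}(\mu_y)}{t^2}.$$
Log-concavity of $\mu'$ gives $\nabla^2\tilde V\succeq\lambda I$. So $\mu''$ is $\kappa$-conditioned with
$$\kappa=1+\frac1{\lambda t}=O\big(d^{3/2}\varepsilon^{-3}\log(2d)\big).$$

We can supply the gradient to the tolerance of Theorem 3.1. When $|y|$ exceeds a large power of $P$, replace $\operatorname{mean}(\mu_y)$, whose norm is at most $P$, by zero. Otherwise $\mu_y$ is a convex class of polynomial size, and we average polynomially many samples from it.

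We can also sample $\mu''$ directly. Draw $X$ from the convex class proportional to $\exp\big(-\frac{\lambda|x-m|^2}{2(1+\lambda t)}\big)\mu(dx)$, and then draw from
$$N\Big(\frac{X+\lambda tm}{1+\lambda t},\ \frac{t}{1+\lambda t}I\Big).$$
A total variation error $\eta$ in $X$ causes a $\mathsf W_2$ error of at most $2P\sqrt\eta$.

Treat $\nu$ in the same way, and use the procedure of Section C.1 to compute $\mathsf W_2(\mu'',\nu'')$ to within $\varepsilon/2$. The total error is less than $\varepsilon$, and the time $\exp(O(\sqrt\kappa\log^2P))$ is as claimed. ∎

## D Proof of Theorem 3.4

First work in $\mathbb R^k$ with the standard Gaussian measure $\gamma$. The signs of $x_2,\dots,x_k$ divide the space into $2^{k-1}$ cells. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that vanishes on $[-\frac12,\frac12]$ and equals one outside $[-1,1]$. For an assignment $s$ of signs to the cells, define
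$$f_s(x)=s(\text{cell of }x)\,\sin(x_1)\prod_{j=2}^k\chi(kx_j).$$

This function is smooth, with $|f_s|\le1$, $|\nabla f_s|\le Ck^{3/2}$ and $|\nabla^2f_s|\le Ck^3$. It integrates to zero on every cell. Moreover,
$$\int f_s^2\,d\gamma\ge(1-1/k)^{k-1}\int\sin^2(x_1)\,d\gamma\ge c,$$
and all cells contribute equally to this integral.

Put $\nu_s=(1+\theta f_s)\gamma$ with $\theta=ck^{-3}$. For small $c$, its potential has Hessian between $\frac12I$ and $2I$, and has zero gradient at the origin. Let $T_s$ be the optimal map from $\gamma$ to $\nu_s$.

Suppose $s$ and $s'$ differ on at least half of the cells. The function $u=(f_s-f_{s'})/2$ is $Ck^{3/2}$-Lipschitz, so
$$Ck^{3/2}\|T_s-T_{s'}\|_{L^2(\gamma)}\ge\int u\,d(\nu_s-\nu_{s'})=2\theta\int u^2d\gamma\ge ck^{-3}. \tag{D.1}$$

In $\mathbb R^d$, let $\nu$ be a product of $\lfloor d/k\rfloor$ such blocks with independent uniform signs. Let the remaining coordinates be standard Gaussian. The optimal map acts on each block separately, because that map is the gradient of a convex function.

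Given the sample, form $\nu'$ by reversing, in each block, the signs of all cells that the sample does not visit. This involution preserves the joint law of the signs and the sample. So $\hat T$ has the same expected error against the two optimal maps $T$ and $T'$.

At least half of the cells in each block are unvisited. By (D.1),
$$\|T-T'\|_{L^2(\mu)}\ge c\sqrt{\lfloor d/k\rfloor}\;k^{-9/2}\ge c\sqrt d\,k^{-5}.$$
By the triangle inequality, the expected error of $\hat T$, averaged over the signs, is at least half of this quantity. Some choice of signs attains at least the average. ∎

## E Extension of Theorem 3.1

**Theorem E.1.** *Theorem 3.1 remains true if $Q_V\preceq\nabla^2V\preceq\kappa Q_V$ and $Q_W\preceq\nabla^2W\preceq\kappa Q_W$ for known symmetric matrices $Q_V,Q_W$ with eigenvalues in $[1/P,P]$.*

*Proof.* Let $A\succ0$ solve $A^2Q_VA^2=Q_W$. The substitution $(x,y)=(A\tilde x,A^{-1}\tilde y)$ preserves gradients of convex functions. It reduces the problem to
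$$L^{-1}Q\preceq\nabla^2V,\ \nabla^2W\preceq LQ$$
for a single matrix $Q$ with eigenvalues in $[P^{-C},P^C]$.

Chewi and Pooladian (2023) show that if $\nabla^2V\preceq Q_1$ and $\nabla^2W\succeq Q_2$ for commuting positive definite matrices, then $\nabla^2\varphi\preceq Q_1^{1/2}Q_2^{-1/2}$. Hence (2.2) and Proposition 1 hold with the same $L$ and $\Psi$.

Let $p\succ0$ be the matrix function of $Q$ that solves $p^2=I+hQp$, and take $g_0(X)=\frac12\langle X,pX\rangle$. In the Euclidean norm, $\ell$ is $P^{-C}$-strongly convex with a $P^C$-Lipschitz gradient. Appendix A therefore applies with $P^C$ in place of $L$ in all bounds on $V$, $W$ and $\ell$. A horizon $\tau=\lceil P^C\log(1/h)\rceil$ suffices.

In Section 4, use the squared norm $\langle X,QX\rangle+\langle b,Q^{-1}b\rangle+|S|^2$. For this norm and its gradient, (2.4) holds with the original $L$, so the contraction factor is still $q$. Theorem 4.2 becomes
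$$G_k=h\sum_{l=k}^{N-1}p^{-2(l-k)}(Q\bar X_l+p^{-1}\bar b_l),$$
$$b_k=p^{-2}\big(\bar b_k+Q(pX_k-m_k)\big),\qquad S_k+\operatorname{sym}(pS_k)=\bar S_k+M_k.$$
Indeed, $Y_k=pX_k-\mathbb E_kG_k$ satisfies
$$\mathbb E_kY_{k+1}=Q^{-1}(b_k-\bar b_k),\qquad Y_k=\mathbb E_kY_{k+1}+hQ(X_k-\bar X_k),$$
and the condition on $S_k$ holds as in Section B.1.

The two norms agree up to a factor $P^C$, so (4.2) and Section B.2 carry over. Multiplying the output by $Q^{-1}$ gives the estimate of $\nabla W^*(b_0^*)$. ∎
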